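# An Exact Threshold for the Analogy between Multihead Transformers and Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In a transformer with shared weights, the tokens tend to align with the principal eigenvector of the product of the output and value matrices, as in the power method. We ask how large the principal eigenvalue must be for this alignment to be stable whatever the attention does. The threshold is not determined by the spectrum. It is the $L_1$ joint spectral radius $\varrho$ of the individual heads, compressed to the orthogonal complement of the eigenvector. Above $\varrho$, nearby tokens converge uniformly in the attention and in the prompt length, and we find the exact worst-case rate. Below $\varrho$, a position bias makes the alignment unstable. Plain softmax attention reaches the same threshold up to the removal of one head, and on random prompts up to the inverse of the step size. For $H$ random orthogonal heads, a rank-one steering edit crosses the threshold at strength $\kappa\sqrt H$ to leading order, with $\kappa$ explicit, although all other eigenvalues lie in the unit disk.

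## 1 Introduction

The power method finds the principal eigenvector $v_1$ of a matrix $F$ by alternating multiplication and normalization. Its success and its speed are settled by comparing the principal eigenvalue $\lambda_1$ with the moduli of the other eigenvalues. In this paper we determine what replaces this comparison in a multihead transformer.

A transformer can be read as a dynamical system in which the layer index is time, and its tokens then tend to cluster or reach consensus [2, 3]. For one head, the direction of consensus was linked to the principal eigenvector of the value matrix in [3, 4, 5]. Li and Altafini [1] extend the link to $H$ heads. They add the output-value products of the heads into one layer matrix $F=F_1+\dots+F_H$, and view a layer as a step of the power method for $F$, perturbed by attention. For shared weights, symmetric $F$ and a suitable step size, they prove that consensus at $v_1$ is locally asymptotically stable. They also steer the tokens by opening a spectral gap in $F$ with a rank-one edit.

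The neighborhood in their theorem depends on the query and key matrices. This raises a question: *how large must $\lambda_1$ be for attention to be merely a perturbation, so that one neighborhood of $v_1$ and one rate work for all attention weights and all prompt lengths?*

For one head in continuous time, Kuehn and Yoon [6] prove convergence inside a cone around $v_1$ when $\lambda_1>\max_{j\ge2}|\lambda_j|$ and the query-key product equals a symmetric value matrix. Yi [7] shows that one causal head can create other attractors, far from consensus. For several heads, there are norm bounds on oversmoothing that grow linearly in $H$ [8, 9], and energy methods for structured weights [10]. The ordinary joint spectral radius of attention matrices gives oversmoothing rates for graph networks in [11]. To our knowledge, no necessary and sufficient condition was known.

The answer rests on the fact that different heads can attend to different tokens. Near consensus, a layer therefore acts on the convex hull of the tokens through a *Minkowski sum* of the heads, in which the cancellations present in $F$ are lost. This is a second power method, running on convex sets, and its principal eigenvalue $\varrho$ competes with $\lambda_1$.

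We show that $\lambda_1>\varrho$ is exactly the condition for uniform stability. The harder part concerns the model of [1] itself, whose attention is uniform at consensus and whose Jacobian does not involve $\varrho$. We show that softmax attention nevertheless runs the second power method, even on random prompts. We then find that $\varrho$ is of order $\sqrt H$ for random heads. An explicit example has $\lambda_1$ almost $\sqrt{H-1}$ times larger than every other eigenvalue, and tokens that start arbitrarily close to $v_1$ but end up orthogonal to it.

Up to normalization, $\varrho$ is the 1-radius of wavelet theory [12, 13]. Its description through convex sets is due to Protasov [14].

## 2 Model formulation

We use the shared-weight model of [1]. There are $n$ unit tokens $x_i\in\mathbb R^d$ and $H$ heads of dimension $k$, with $d=Hk\ge2$. The output matrix $F_O$ has column blocks $O_h\in\mathbb R^{d\times k}$, and the value matrix $F_V$ has row blocks $V_h\in\mathbb R^{k\times d}$. With $F_h=O_hV_h$ and a step size $\eta>0$, the update is

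$$
x_i(t+1)=\frac{\tilde x_i}{|\tilde x_i|},\qquad \tilde x_i=x_i(t)+\eta\sum_{h=1}^H F_h\sum_{j=1}^n A^{(h)}_{ij}(t)\,x_j(t). \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the operator norm. We consider three nested classes of attention.

- **Arbitrary attention:** the $A^{(h)}(t)$ are any row-stochastic matrices. This includes all masks and all layer-varying queries and keys.
- **Biased softmax:** $A^{(h)}_{ij}\propto\exp(\langle Q_hx_i,K_hx_j\rangle+b^{(h)}_{ij})$. The matrices $Q_h,K_h\in\mathbb R^{k\times d}$ and the position biases $b^{(h)}_{ij}$ are shared by all layers.
- **Plain softmax:** the same with zero biases. This is the case studied in [1].

We assume that the principal eigenvalue $\lambda_1$ of $F=F_OF_V=\sum_hF_h$ is real and positive, with unit eigenvector $v=v_1$. No symmetry is assumed. Let $\Pi=I-vv^T$, and let $\mathcal C_r$ be the cap of unit vectors with $\langle v,x\rangle>0$ and $|\Pi x|\le r$.

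We call $v$ **uniformly stable** for a class of attention if there are $r,C>0$ and $q<1$ such that

$$
\max_i|x_i(t)-v|\le Cq^t\max_i|x_i(0)-v|\qquad(t\ge0) \tag{2}
$$

for every $n$, every attention in the class and every prompt $x_1(0),\dots,x_n(0)\in\mathcal C_r$.

Let $G_h$ be the restriction of $\Pi F_h$ to $v^\perp$, and define

$$
\varrho=\lim_{m\to\infty}\Big(\sum_{h_1,\dots,h_m}\|G_{h_1}\cdots G_{h_m}\|\Big)^{1/m}. \tag{3}
$$

The sums are submultiplicative, so the limit exists and equals the infimum over $m$. The eigenvalues of $\sum_hG_h$ are $\lambda_2,\dots,\lambda_d$. Hence $\varrho\ge\max_{j\ge2}|\lambda_j|$, with equality when $H=1$.

All proofs are in the Supplementary Materials.

### 2.1 Arbitrary attention: The exact threshold

**Theorem 1.** *Let $\gamma=(1+\eta\varrho)/(1+\eta\lambda_1)$.*

1. *If $\lambda_1>\varrho$, then for every $q\in(\gamma,1)$ there are $r,C>0$ such that (2) holds for arbitrary attention.*
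2. *Let $m\ge1$ and $0<\mu<k^{-1/m}\varrho$. There are position biases on $n=2d(1+H+\dots+H^{m-1})$ tokens such that, for all $Q_h,K_h$, the Jacobian of (1) at the consensus point $v$ has the eigenvalue $(1+\eta\mu)/(1+\eta\lambda_1)$.*

*Consequently, both for arbitrary attention and for biased softmax, $v$ is uniformly stable if and only if $\lambda_1>\varrho$. When $\lambda_1>\varrho>0$, the infimum of the admissible rates $q$ is $\gamma$.*

The threshold does not depend on the step size. For one head it is the classical condition of the power method, $\lambda_1>|\lambda_j|$ for $j\ge2$.

To see where $\varrho$ comes from, define for $S\subset v^\perp$ the Minkowski sum

$$
\mathcal TS=G_1S+\dots+G_HS .
$$

If the deviations $\Pi x_i$ lie in a small convex set $S$, then after one layer they lie, to first order, in $(S+\eta\mathcal TS)/(1+\eta\lambda_1)$. The map $\mathcal T$ has an "eigenset" $D$ with $\mathcal TD=\varrho D$, and a layer can dilate this set by the factor $\gamma$.

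### 2.2 Plain softmax: Reaching the threshold without position biases

Under plain softmax, the Jacobian at consensus has only the eigenvalues $1/(1+\eta\lambda_1)$ and $(1+\eta\lambda_j)/(1+\eta\lambda_1)$, $j\ge2$, for all queries and keys. The next two results are therefore invisible to linearization.

We say that a prompt **spreads to $r$** if, at some layer, two of its tokens are at distance at least $r$. If prompts in arbitrarily small caps spread to a fixed $r$, then (2) fails.

#### 2.2.1 Case 1: any step size

For a set $\mathcal H$ of heads, let $\varrho_{\mathcal H}$ be given by (3) with all indices in $\mathcal H$.

**Theorem 2.** *Let $k\ge3$. Assume that $v$ and the ranges of the $O_h$, $h\in\mathcal H$, span a subspace of dimension at most $d-3$, and that $\lambda_1<\varrho_{\mathcal H}$. Then there is $r>0$ such that, for every $\delta>0$, some prompt in $\mathcal C_\delta$ spreads to $r$ under some plain softmax attention. The same holds with a causal mask.*

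If $\operatorname{rank}F_O\le d-3$, as happens after a head is pruned, $\mathcal H$ can contain all heads. The threshold for plain softmax is then exactly $\varrho$, for every $\eta$. For any $F_O$ and $k\ge4$, the set $\mathcal H$ can contain all heads but one.

#### 2.2.2 Case 2: random prompts

The prompt need not be designed. Consider the *tied* weights

$$
Q_h=\beta\,O_h^T\Pi,\qquad K_h=V_h,\qquad\beta>0. \tag{4}
$$

With these, each head attends to the tokens that push the querying token farthest along its own deviation from $v$.

**Theorem 3.** *Assume $\lambda_1<\varrho-1/\eta$. There are $r,C>0$ with the following property. Fix a sufficiently small $\delta>0$, and then a sufficiently large $\beta$ in (4). If $n$ tokens are drawn independently and uniformly from $\mathcal C_\delta$, then with probability tending to 1 as $n\to\infty$ they spread to $r$ within $C\log(1/\delta)$ layers.*

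Thus, for all output and value matrices, $\varrho$ is also the exact threshold for plain softmax to be uniformly stable at every step size.

### 2.3 Imposing an alignment: The cost of many heads

The threshold can be bounded by looking at pairs of heads.

**Proposition 1.** *For a head $g$ and a unit vector $\theta\in\mathbb R^k$, let $M(g,\theta)=\sum_h|O_h^T\Pi V_g^T\theta|$. Then*

$$
\min_{g,\theta}M(g,\theta)\le\varrho\le\max_{g,\theta}M(g,\theta)\le\sqrt H\,\|F_V\Pi F_O\| .
$$

The order $\sqrt H$ is attained at a random initialization. Fix a unit vector $w$ and apply the steering edit of [1] to the shared layer:

$$
F_{O,\rm mod}=F_O+\sigma\,ww^TF_V^{-1}.
$$

Let $\kappa_k\in[\sqrt{2/\pi},1]$ be the mean length of a standard Gaussian vector in $\mathbb R^k$, divided by $\sqrt k$.

**Theorem 4.** *Let $F_O,F_V$ be independent Haar orthogonal matrices, and let $H\ge2$, $k\ge1$, $\sigma\ge4$. The edited layer has a real principal eigenvalue with $|\lambda_1-\sigma|\le1$, and $|\lambda_j|\le1$ for $j\ge2$. With probability at least $1-1/H$, its threshold satisfies*

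$$
|\varrho-\kappa_k\sqrt H|\le C\sqrt{\log H},
$$

*where $C$ is an absolute constant.*

Take $\eta=1$ and enlarge $C$. On this event, if $\sigma>\kappa_k\sqrt H+C\sqrt{\log H}$, the steered direction is uniformly stable for arbitrary attention. If $\sigma<\kappa_k\sqrt H-C\sqrt{\log H}$, then Theorem 3 applies, and uniform stability already fails for plain softmax on random prompts.

## 3 Examples

### 3.1 Two transformers with the same layer matrix

Let $N\ge2$ be a power of two. Let $W$ be the normalized Sylvester–Hadamard matrix of order $N$, which is symmetric and orthogonal with entries $\pm N^{-1/2}$. Take $k=1$, $H=d=N+1$ and

$$
F=\operatorname{diag}(\lambda_1,W),\qquad 1<\lambda_1<\sqrt N .
$$

The other eigenvalues are $\pm1$, so the stability theorem of [1] applies for every $\eta$.

**Proposition 2.**

1. *If the rows of $F_V$ form an orthonormal eigenbasis of $F$ and $F_O=FF_V^T$, then $\varrho=1$. Thus $v$ is uniformly stable for arbitrary attention.*
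2. *If $F_V=I$ and $F_O=F$, then $\varrho=\sqrt N$. Fix any $\eta,\delta>0$ and take $\beta$ sufficiently large in (4). A nonempty open set of prompts of $2N$ tokens in $\mathcal C_\delta$ then converges to an asymptotically stable equilibrium at which every token is orthogonal to $v$.*

In this example the alignment is lost permanently and by all tokens.

### 3.2 Application to ALBERT

For ALBERT-large, [1] reports $\lambda_1=2.0674$ and $\lambda_d=-2.1455$. Hence $\varrho>\lambda_1$, and by Theorem 1 a position bias would make its consensus at $v$ unstable. For ALBERT-base, $\lambda_1=3.8624$ and $\lambda_2=3.7738$, so the same conclusion follows if $\varrho$ exceeds the lower bound $\lambda_2$ by $2.4\%$.

## 4 Discussion

The layer matrix describes a transformer whose heads all attend in the same way. When they attend differently, the quantity that competes with $\lambda_1$ is the total size of all chains of heads. These chains are the paths of [8] and the virtual heads of [15], and $\varrho$ is their growth rate. By Proposition 2, no function of $F$ alone can replace it.

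The number of heads therefore has a cost that the spectrum does not show. With orthogonal weights and one head, an edit of constant strength gives a uniformly stable alignment. With $H$ random heads, the strength must grow like $\sqrt H$.

## 5 Limitations

We keep the simplifications of the analysis in [1]: shared output and value weights, $L_2$ normalization and no feedforward network. The principal eigenvalue is real. The threshold is local and concerns the worst case over attention, so it does not predict the behavior of particular trained queries and keys. We have not computed $\varrho$ for trained models.

Theorems 2 and 3 use long prompts and large scores. They show that some tokens separate at a finite layer, and do not exclude a later return to consensus.

One window remains open. For plain softmax with $\operatorname{rank}F_O>d-3$ and a fixed step size, we do not decide uniform stability when $\varrho-1/\eta\le\lambda_1\le\varrho$, unless Theorem 2 applies.

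# Supplementary Materials

## A Preliminary lemmas

Write $z_i=\Pi x_i$, and let $B$ be the closed unit ball of $v^\perp$. A token with $\langle v,x_i\rangle>0$ equals $\chi(z_i)$, where

$$
\chi(z)=z+\sqrt{1-|z|^2}\,v .
$$

**Lemma 1.** *There is $r_0\in(0,1/2]$ such that the following holds for $r\le r_0$. Let $z,z_1,\dots,z_n\in rB$, let $a^{(1)},\dots,a^{(H)}$ be probability vectors, and set*

$$
\bar z_h=\sum_ja^{(h)}_jz_j,\qquad \tilde x=\chi(z)+\eta\sum_hF_h\sum_ja^{(h)}_j\chi(z_j).
$$

*Then $\langle v,\tilde x\rangle\ge1$, $|\tilde x|=1+\eta\lambda_1+O(r)$, and*

$$
\frac{\Pi\tilde x}{|\tilde x|}=\frac{z+\eta\sum_hG_h\bar z_h}{1+\eta\lambda_1}+O(r^2). \tag{5}
$$

*The number $r_0$ and the implied constants depend only on $\eta$ and the $F_h$.*

**Proof.** We have $\chi(z)=v+z+O(r^2)$ and $\sum_hF_hv=\lambda_1v$. Since each $a^{(h)}$ is a probability vector,

$$
\tilde x=(1+\eta\lambda_1)v+z+\eta\sum_hF_h\bar z_h+O(r^2).
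$$

All three claims follow. ∎

The next lemma is essentially Protasov's [14]. We include a proof that needs no irreducibility assumption.

**Lemma 2.**

1. *For every $s>\varrho$ there is a norm $|\cdot|_s\le|\cdot|$ on $v^\perp$ such that, for all $y_1,\dots,y_H\in v^\perp$,*
$$
\Big|\sum_hG_hy_h\Big|_s\le s\max_h|y_h|_s. \tag{6}
$$
2. *If $\varrho>0$, there is a compact convex set $D=-D\ne\{0\}$ with $\mathcal TD=\varrho D$.*

**Proof.** By (3), the Minkowski series $D_s=\sum_{m\ge0}s^{-m}\mathcal T^mB$ converges to a symmetric convex body containing $B$. It satisfies

$$
D_s=B+s^{-1}\mathcal TD_s. \tag{7}
$$

Hence $\mathcal TD_s\subset sD_s$, and the norm with unit ball $D_s$ satisfies (6).

The support function of $\mathcal T^mB$ is $p\mapsto\sum_{h_1,\dots,h_m}|(G_{h_1}\cdots G_{h_m})^Tp|$. Its sum over an orthonormal basis of $v^\perp$ is at least $\sum\|G_{h_1}\cdots G_{h_m}\|\ge\varrho^m$. Therefore the Euclidean radius $R_s$ of $D_s$ tends to infinity as $s\downarrow\varrho$.

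By Blaschke's selection theorem, $D_s/R_s$ converges along a subsequence to a symmetric compact convex set $D$ of radius 1. Dividing (7) by $R_s$ and passing to the limit gives $D=\varrho^{-1}\mathcal TD$. ∎

The last lemma is the usual estimate behind instability by linearization, see e.g. [16, Section 5.1].

**Lemma 3.** *Let $\nu>1$, $0\le\nu'<\nu^2$ and $C,r'>0$. There is $r_1\in(0,r'/2]$ with the following property. Suppose $u_t=u_0\nu^t>0$ with $u_T\le r_1$. Suppose also that $e_t\ge0$, $e_0=0$, and*

$$
e_{t+1}\le\nu'e_t+C(u_t+e_t)^2\quad\text{whenever }u_t+e_t\le r'. \tag{8}
$$

*Then $e_t\le u_t/2$ for all $t\le T$.*

**Proof.** Let $C'=4C/(\nu^2-\nu')$ and $r_1=\min\{r'/2,1/(2C')\}$. If $t\le T$ and $e_t\le C'u_t^2$, then $e_t\le u_t/2$. Hence (8) applies and gives $e_{t+1}\le(\nu'C'+4C)u_t^2=C'u_{t+1}^2$. The claim follows by induction. ∎

Below, $r'$ is always chosen so that $|z|_s\le r'$ implies $|z|\le r_0$.

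## B Analysis of arbitrary attention

We first replace the eigenset $D$ by finitely many tokens.

**Lemma 4.** *Let $m,\mu,n$ be as in Theorem 1. There are $\zeta_1,\dots,\zeta_n\in v^\perp$, not all zero, and row-stochastic matrices $P^{(h)}$ with positive entries, such that*

$$
\sum_hG_h\sum_jP^{(h)}_{ij}\zeta_j=\mu\zeta_i\quad\text{for all }i. \tag{9}
$$

**Proof.** Each $G_hD$ is a symmetric compact convex set whose span has dimension at most $k$. Choose in it a basis of this span with maximal volume. By Cramer's rule, all points of $G_hD$ have coordinates in $[-1,1]$ in this basis.

For every $h$, take preimages in $D$ of the basis vectors, together with their opposites. Padding with zeros gives a list $Z_1\subset D$ of $2kH$ points, arranged in opposite pairs, with

$$
k^{-1}G_hD\subset G_h\operatorname{conv}Z_1\quad\text{for all }h. \tag{10}
$$

Since $\mathcal TD\ne\{0\}$, the list contains a nonzero point.

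Given $Z_\ell$, write each of its entries $y$ as $\varrho y=\sum_hG_hy^{(h)}$ with $y^{(h)}\in D$. Use opposite decompositions for the two members of a pair, and let $Z_{\ell+1}$ list all the $y^{(h)}$.

Put $\tau=k^{-1/m}$, and let $(\zeta_i)$ be the concatenation of $\tau Z_1,\tau^2Z_2,\dots,\tau^mZ_m$. This list has $n$ entries and sum zero. If $\zeta_i=\tau^\ell y$ with $y\in Z_\ell$ and $\ell<m$, then

$$
\tau\varrho\,\zeta_i=\sum_hG_h\big(\tau^{\ell+1}y^{(h)}\big),
$$

and every $\tau^{\ell+1}y^{(h)}$ is in the list. If $\ell=m$, then (10) gives

$$
\tau\varrho\,\zeta_i=\tau\sum_hk^{-1}G_hy^{(h)}\in\sum_hG_h\operatorname{conv}(\tau Z_1).
$$

So (9) holds with $\tau\varrho$ in place of $\mu$, for some row-stochastic matrices. Mix these with the uniform matrix, giving the latter the weight $1-\mu/(\tau\varrho)$. The entries become positive, and (9) holds because $\sum_j\zeta_j=0$. ∎

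**Proof of Theorem 1.** For part 1, choose $s>\varrho$ with $(1+\eta s)/(1+\eta\lambda_1)<q$, and let $R(t)=\max_i|z_i(t)|_s$. By (5) and (6),

$$
R(t+1)\le\frac{1+\eta s}{1+\eta\lambda_1}R(t)+CR(t)^2\le qR(t)
$$

whenever $R(t)$ is below a constant that depends neither on $n$ nor on the attention. By Lemma 1 the tokens remain in the hemisphere of $v$, where $|z_i|\le|x_i-v|\le\sqrt2\,|z_i|$. Equivalence of norms gives (2).

For part 2, take $b^{(h)}_{ij}=\log P^{(h)}_{ij}$. At consensus, $\langle Q_hx_i,K_hx_j\rangle$ does not depend on $j$, so $A^{(h)}=P^{(h)}+O(\max_i|z_i|)$ nearby. By (5) and (9), $(\zeta_i)$ is an eigenvector of the Jacobian with the stated eigenvalue.

Finally, if (2) holds for a smooth autonomous system, every eigenvalue of its Jacobian has modulus at most $q$. When $\varrho>0$, letting $m\to\infty$ and $\mu\to\varrho$ gives $q\ge\gamma$. In particular, $q<1$ forces $\lambda_1>\varrho$. ∎

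## C Analysis of plain softmax attention

### C.1 Designed prompts

We build a spreading trajectory for a prescribed attention pattern, and then show that softmax reproduces the pattern. The second step addresses tokens through a quadratic score, a device from the theory of hard attention, see e.g. [17].

**Proof of Theorem 2.** Relabel the heads so that $\mathcal H=\{1,\dots,p\}$, and apply Lemma 2 to these heads only. Let

$$
\nu=\frac{1+\eta\varrho_{\mathcal H}}{1+\eta\lambda_1}>1,\qquad \nu'=\frac{1+\eta s}{1+\eta\lambda_1},
$$

where $s>\varrho_{\mathcal H}$ is chosen so that $\nu'<\nu^2$. Scale $D$ so that $\max_D|\cdot|_s=1$, and let $\zeta_0\in D$ attain the maximum.

View the nonnegative integers as a tree with root $0$, in which node $i$ has the children $pi+1,\dots,pi+p$. Choose $\zeta_i\in D$ recursively so that

$$
\varrho_{\mathcal H}\,\zeta_i=\sum_{h\le p}G_h\zeta_{pi+h}.
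$$

*Step 1: a prescribed pattern.* Take one token for each node of depth at most $T$, and one more token called the sink. In head $h\le p$, a node $i$ of depth less than $T$ attends only to node $pi+h$. In all other cases, a token attends only to the sink.

Start the sink at $v$, where it remains, and start node $i$ at $\chi(u_0\zeta_i)$. Put $u_t=u_0\nu^t$. Let $\hat z_i(t)$ follow the recursion (5) without its remainder, from the same initial data. By induction, $\hat z_i(t)\in u_tD$ for all $i$, and $\hat z_i(t)=u_t\zeta_i$ for nodes of depth at most $T-t$.

The heads $h>p$ read only the sink, whose deviation is zero. Therefore (5) and (6) show that $e_t=\max_i|z_i(t)-\hat z_i(t)|_s$ satisfies (8), with constants independent of $T$ and $u_0$.

Take $u_0\le r_1$ so small that the prompt lies in $\mathcal C_{\delta/2}$, and let $T$ be the last time with $u_T\le r_1$. By Lemma 3,

$$
|z_0(T)|\ge u_T/2>r_1/(2\nu).
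$$

By Lemma 1, all tokens have $\langle v,x_i(t)\rangle>0$ for $t\le T$.

*Step 2: labels.* Let $\mathcal L$ be the subspace in the statement. Let $\Gamma\in\mathbb R^{3\times d}$ have orthonormal rows orthogonal to $\mathcal L$. Since $D=\varrho_{\mathcal H}^{-1}\sum_{h\le p}G_hD\subset\mathcal L$, we have $\Gamma\zeta_i=0$. Change the initial deviation of node $i$ to

$$
z_i(0)=u_0\zeta_i+\varepsilon\,\Gamma^T\ell_i,\qquad \ell_i=(1,i,i^2)^T.
$$

For small $\varepsilon>0$, the prompt lies in $\mathcal C_\delta$. By continuity, we still have $|z_0(T)|>r_1/(2\nu)$ and $\langle v,x_i(t)\rangle>0$ for $t\le T$.

Under the prescribed pattern, the total attention output of every token lies in $\mathcal L$. This is clear for the heads $h\le p$. The other heads together contribute $\lambda_1v-\sum_{h\le p}F_hv\in\mathcal L$. Hence the labels are only rescaled by the normalization:

$$
\Gamma x_i(t)=\alpha_i(t)\,\ell_i,\qquad\alpha_i(t)>0.
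$$

*Step 3: queries and keys.* For $h\le p$, the polynomial $\frac12-(j-pi-h)^2$ has degree at most two in each of $i$ and $j$. It thus equals $\langle R_h\ell_i,\ell_j\rangle$ for a $3\times3$ matrix $R_h$. Set $R_h=0$ for $h>p$. Padding with zero rows, define

$$
K_h=\Gamma,\qquad Q_h=\beta\big(R_h\Gamma-\varepsilon'(1,0,0)^Tv^T\big),\qquad 0<\varepsilon'<\tfrac12\min_{i,\,t\le T}\alpha_i(t).
$$

Along the trajectory of Step 2, every token gives the sink the score $0$. In head $h\le p$, node $i$ gives node $j$ the score

$$
\beta\alpha_j\Big[\alpha_i\big(\tfrac12-(j-pi-h)^2\big)-\varepsilon'\langle v,x_i\rangle\Big].
$$

This is positive if $j=pi+h$ and negative otherwise. If $h>p$, or if the querying token is the sink, every node receives a negative score.

In all cases, the prescribed token is the unique maximizer of the score. By induction on $t\le T$, the softmax trajectory converges to the prescribed one as $\beta\to\infty$. For large $\beta$, the root and the sink are therefore at distance at least $r=r_1/(2\nu)$ at layer $T$. This $r$ does not depend on $\delta$.

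For a causal mask, list the sink first and then the nodes in decreasing order. Every prescribed token is then visible to the token that attends to it. ∎

### C.2 Random prompts

For large $\beta$, attention approximately maximizes a linear function over the convex hull of the tokens, as in [18]. With the weights (4), this holds for the Minkowski sum of the heads. We combine this with a degree argument to show that the tokens in a tiny ball around $v$ are spread over that entire sum.

**Proof of Theorem 3.** By hypothesis, $1+\eta\lambda_1<\eta\varrho$. Fix $L$ strictly between these two numbers, and shrink $r_0$ so that $|\tilde x|\le L$ in Lemma 1. Let $\nu=\eta\varrho/L>1$, and choose $s>\varrho$ with $\nu'=\eta s/L<\nu^2$. Scale $D$ so that $\max_D|\cdot|_s=1$.

*Step 1: a growing sequence of sets.* For a compact convex set $S$ with $0\in S\subset r_0B$, let

$$
Y(S)=\sum_h\operatorname{conv}\big(\Pi F_h\chi(S)\big).
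$$

We have $\Pi F_h\chi(z)=\Pi F_hv+G_hz+O(|z|^2)$ and $\sum_h\Pi F_hv=0$. Hence $0\in Y(S)$, and the Hausdorff distance between $Y(S)$ and $\mathcal TS$ is $O(\max_S|z|^2)$. Define

$$
S_0=u_0D,\qquad S_{t+1}=\frac\eta LY(S_t),\qquad u_t=u_0\nu^t .
$$

Let $e_t$ be the Hausdorff distance between $S_t$ and $u_tD$ in the norm $|\cdot|_s$. By (6), $\mathcal T$ is $s$-Lipschitz for this distance, so $e_t$ satisfies (8).

Choose $u_0$ so that $S_0$ has Euclidean radius $\delta/4$. For small $\delta$ we have $\delta\le r_0$ and $u_0\le r_1$. Let $T=O(\log(1/\delta))$ be the last time with $u_T\le r_1$. By Lemma 3, $S_t\subset r_0B$ for $t\le T$, and $S_T$ contains a point of Euclidean norm at least $r_1/(2\nu)$.

*Step 2: the property to be propagated.* From now on $\delta$ and $T$ are fixed, and $\beta$ is large. Put

$$
c_t=\frac\delta4(2L)^{-t},\qquad \varepsilon_t=\beta^{-2(T+1-t)},\qquad \alpha=c\,\varepsilon_0^{\,d-1},
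$$

with $c>0$ small and independent of $\beta$. Consider the property

> $(\mathrm P_t)$: every point of $S_t+c_tB$ has at least $\alpha n$ of the $z_j(t)$ within distance $\varepsilon_t$.

Take a finite $\varepsilon_0/2$-net of $(\delta/2)B$. For small $c$, each ball of radius $\varepsilon_0/2$ around a net point contains $z_j(0)$ with probability at least $2\alpha$. By the law of large numbers, $(\mathrm P_0)$ holds with probability tending to 1.

We claim that if $t<T$, $(\mathrm P_t)$ holds and all tokens lie in $\mathcal C_{r_0}$, then $(\mathrm P_{t+1})$ holds.

*Step 3: proof of the claim.* Freeze the tokens $x_j=x_j(t)$. For $z\in r_0B$, let $\tilde x(z)$ be the vector of Lemma 1 with the weights

$$
a^{(h)}_j(z)\propto\exp\big(\beta\langle z,F_hx_j\rangle\big),
$$

and let $f(z)=\Pi\tilde x(z)/|\tilde x(z)|$. By (4), $z_i(t+1)=f(z_i(t))$.

The derivative of a softmax average is $\beta$ times a covariance of bounded vectors, and $|\tilde x|\ge1$. So $f$ has Lipschitz constant $O(\beta)$, uniformly in $n$. For large $\beta$ this constant is at most $\beta^2$.

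For real numbers $y_j$, the function $\Lambda(\beta)=\log\big(\frac1n\sum_je^{\beta y_j}\big)$ is convex and vanishes at $0$. The softmax average $\Lambda'(\beta)$ is therefore at least $\Lambda(\beta)/\beta$. Apply this to $y_j=\langle z,F_hx_j\rangle$, and use $(\mathrm P_t)$ at a point $y\in S_t$ maximizing $\langle z,F_h\chi(y)\rangle$:

$$
\sum_ja^{(h)}_j(z)\langle z,F_hx_j\rangle\ge\max_{y\in S_t}\langle z,F_h\chi(y)\rangle-O(\varepsilon_t)-\frac{\log(1/\alpha)}\beta .
$$

Both errors tend to zero as $\beta\to\infty$, because $\log(1/\alpha)=O(\log\beta)$.

Let $\varphi(z)=\max_{y\in Y(S_t)}\langle z,y\rangle$, which is nonnegative since $0\in Y(S_t)$. Summing over the heads, we obtain for large $\beta$

$$
\langle z,\tilde x(z)\rangle\ge\eta\varphi(z)+\tfrac34c_t^2\qquad\text{when }|z|=c_t. \tag{11}
$$

Now fix $y^*\in S_{t+1}+c_{t+1}B$, so that $Ly^*\in\eta Y(S_t)+(c_t/2)B$. For $|z|=c_t$ this gives $L\langle z,y^*\rangle\le\eta\varphi(z)+c_t^2/2$. The right side is positive and $|\tilde x(z)|\le L$, so also

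$$
|\tilde x(z)|\,\langle z,y^*\rangle\le\eta\varphi(z)+\tfrac12c_t^2. \tag{12}
$$

By (11) and (12), the continuous vector field $z\mapsto\Pi\tilde x(z)-|\tilde x(z)|y^*$ points strictly outward on the boundary of $c_tB$. By Brouwer's theorem it has a zero $z^*\in c_tB$, that is, $f(z^*)=y^*$.

Since $0\in S_t$, property $(\mathrm P_t)$ gives $\alpha n$ deviations within $\varepsilon_t$ of $z^*$. Their images under $f$ lie within $\beta^2\varepsilon_t=\varepsilon_{t+1}$ of $y^*$. This proves the claim.

*Step 4: conclusion.* Assume $(\mathrm P_0)$. Let $t$ be the first layer at which a token lies outside $\mathcal C_{r_0}$, or $t=T$ if this does not happen earlier. By the claim, $(\mathrm P_t)$ holds, so some token has $|z_i(t)|\le\beta^{-2}$.

By Lemma 1, all tokens are still in the hemisphere of $v$. If one has left $\mathcal C_{r_0}$, it has $|z_j(t)|>r_0$. Otherwise $t=T$, and $(\mathrm P_T)$ gives a token with $|z_j(T)|\ge r_1/(2\nu)-\beta^{-2}$. For large $\beta$, the prompt thus spreads to $r=\frac12\min\{r_0,r_1/(2\nu)\}$. ∎

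## D The size of the threshold

Split $\xi\in\mathbb R^d$ into blocks $\xi^{(h)}\in\mathbb R^k$, and let $|\xi|_*=\sum_h|\xi^{(h)}|$. By Cauchy–Schwarz, $|\xi|_*\le\sqrt H\,|\xi|$.

**Proof of Proposition 1.** We have $M(g,\theta)=|F_O^T\Pi V_g^T\theta|_*$, which gives the last inequality.

Let $M_-$ and $M_+$ be the minimum and maximum of $M$. For $p\in v^\perp$, put $\Psi(p)=\sum_h|O_h^Tp|$. Since $G_g^Tp=\Pi V_g^TO_g^Tp$,

$$
M_-|O_g^Tp|\le\Psi(G_g^Tp)\le M_+|O_g^Tp| .
$$

Summing over $g$ and iterating gives

$$
M_-^m\,\Psi(p)\le\sum_{h_1,\dots,h_m}\Psi(G_{h_m}^T\cdots G_{h_1}^Tp)\le M_+^m\,\Psi(p).
$$

We have $\Psi(p)\le C|p|$, and $\Psi$ is not identically zero when $M_->0$. Hence $\varrho\ge M_-$.

Also $\sum_g|G_g^Tp|\le\|F_V\|\Psi(p)$. The sum of $|G_{h_{m+1}}^T\cdots G_{h_1}^Tp|$ over all indices is therefore at most $\|F_V\|M_+^m\Psi(p)$. Summing over an orthonormal basis of $v^\perp$ gives $\varrho\le M_+$. ∎

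For Theorem 4 we use the standard net argument from the proof of Dvoretzky's theorem. It relies on Lévy's inequality [19, Theorem 5.1.4]: if $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $\phi$ is $\ell$-Lipschitz, then

$$
\mathbb P\big(|\phi(\xi)-\mathbb E\phi(\xi)|>u\big)\le2e^{-cdu^2/\ell^2}
$$

for an absolute constant $c>0$.

**Proof of Theorem 4.** The edited layer matrix is $U+\sigma ww^T$, where $U=F_OF_V$ is orthogonal. By the Bauer–Fike theorem, its eigenvalues lie in the two disjoint closed unit disks centered at $0$ and $\sigma$. Continuity along $\tau U+\sigma ww^T$, $0\le\tau\le1$, shows that exactly one lies in the second disk. That eigenvalue is therefore real.

From $Uv+\sigma\langle w,v\rangle w=\lambda_1v$ we get

$$
\sigma\langle w,v\rangle^2\ge\sigma-2\ge\sigma/2,\qquad \sigma\langle w,v\rangle\Pi w=-\Pi Uv .
$$

Thus $y=\sigma\Pi w$ satisfies $|y|\le\sqrt2$. Moreover,

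$$
F_{O,\rm mod}^T\Pi V_g^T\theta=F_O^TV_g^T\theta-\langle V_gv,\theta\rangle F_O^Tv+\langle V_gy,\theta\rangle F_Vw .
$$

For the edited layer it follows that

$$
\Big|M(g,\theta)-|F_O^TV_g^T\theta|_*\Big|\le\sqrt H\,\big(|V_gv|+|V_gy|\big). \tag{13}
$$

The vectors $v$ and $y$ are functions of $U$, which is independent of $F_V$. Given $U$, each of $F_Vv$ and $F_Vy$ is therefore uniform on a sphere. For fixed $(g,\theta)$, the vector $F_O^TV_g^T\theta$ is uniform on the unit sphere.

The functions $\sqrt H|\xi^{(g)}|$ and $|\xi|_*$ are $\sqrt H$-Lipschitz. Each deviates from its mean by more than $u$ with probability at most $2e^{-cku^2}$. The first has mean at most 1. For the second, write a Gaussian vector as its length times an independent uniform direction. This gives

$$
\mathbb E|\xi|_*=\frac{\kappa_k}{\kappa_d}\sqrt H=\kappa_k\sqrt H+O(1),
$$

where we used $1-1/d\le\kappa_d^2\le1$ and $d\ge H$.

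Take an $H^{-1/2}$-net of the unit sphere of $\mathbb R^k$ with at most $(3\sqrt H)^k$ points. Moving $\theta$ to the net changes $|F_O^TV_g^T\theta|_*$ by at most 1. Apply a union bound over the heads, the net points and the two terms on the right of (13). The failure probability is at most

$$
2H\big((3\sqrt H)^k+2\big)e^{-cku^2}.
$$

This is at most $1/H$ for $u=C\sqrt{\log H}$ with a large absolute $C$. Outside this event, $M(g,\theta)=\kappa_k\sqrt H+O(\sqrt{\log H})$ for all $g$ and $\theta$. Proposition 1 completes the proof. ∎

## E The Hadamard example

**Proof of Proposition 2.** Index coordinates and heads by $0,\dots,N$, with standard basis $e_0,\dots,e_N$, so that $v=e_0$.

In part 1, the nonzero $G_h$ are, up to sign, $N$ mutually orthogonal rank-one projections. Every sum in (3) equals $N$, so $\varrho=1$.

In part 2, $G_0=0$ and $G_h=We_he_h^T$ for $h\ge1$. Each of the $N^m$ nonzero products of length $m$ has norm $N^{-(m-1)/2}$, so $\varrho=\sqrt N$.

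Consider the $2N$ tokens

$$
x_{\pm g}=\sqrt{1-\alpha^2}\,e_0\pm\alpha e_g,\qquad g=1,\dots,N.
$$

Under (4), head $0$ is uniform. In head $h\ge1$, token $\pm g$ gives token $j$ the score $\pm\beta\alpha W_{gh}\langle e_h,x_j\rangle$. The resulting average of $\langle e_h,x_j\rangle$ is $\pm\alpha\sqrt N\,W_{gh}\psi$, where

$$
\psi=\frac{\sinh b}{\cosh b+N-1},\qquad b=\frac{\beta\alpha^2}{\sqrt N}.
$$

Since $\sum_hW_{gh}We_h=e_g$,

$$
\tilde x_{\pm g}=(1+\eta\lambda_1)\sqrt{1-\alpha^2}\,e_0\pm(1+\eta\sqrt N\psi)\,\alpha e_g .
$$

The family is thus invariant. Each layer multiplies $\alpha/\sqrt{1-\alpha^2}$ by $(1+\eta\sqrt N\psi)/(1+\eta\lambda_1)$.

The function $\psi$ increases from 0 to 1 with $b$. Fix $0<\alpha(0)<\min\{\delta,1\}$, and take $\beta$ so large that $\sqrt N\psi>\lambda_1$ at the first layer. Then $\alpha(t)\to1$, and the tokens converge to the equilibrium $x_{\pm g}=\pm e_g$.

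It remains to check stability. At this equilibrium, each query in head $h\ge1$ has a unique best key, located at $e_h$ or $-e_h$, with score gap $\beta/\sqrt N$. As $\beta\to\infty$, the attention weights converge to this hard pattern and their derivatives tend to zero.

In the limit, head $h$ reads the $h$-th coordinate of a token at $\pm e_h$. This coordinate has zero derivative along the sphere. The limiting Jacobian therefore acts on tangent perturbations $\xi_i$ by

$$
\xi_i\mapsto\frac{\xi_i+\eta\lambda_1\Big(\frac1{2N}\sum_j\langle e_0,\xi_j\rangle\Big)e_0}{1+\eta\sqrt N}.
$$

Its eigenvalues are $1/(1+\eta\sqrt N)$ and $(1+\eta\lambda_1)/(1+\eta\sqrt N)$, both in $(0,1)$. Hence the equilibrium is asymptotically stable for large $\beta$. Its basin is open and contains the prompt above. ∎
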